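\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remarks}[definition]{Remarks}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{maintheorem}{Main Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Monotone in Disguise: Counting the Variables That Make an Economic Model Monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

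\begin{abstract}
\noindent
Bifulco, Gl\"uck, Krebs and Kukharskyy derive uniqueness and stability of equilibria from a monotonicity assumption that depends on the choice of variables. We ask which models satisfy their assumptions in suitable variables, and how many variables this takes. A continuously differentiable, scale-equivariant system in $N$ variables with an equilibrium has such a reformulation if and only if its equilibrium ray is globally attractive and linearly stable. For almost every elasticity matrix at the equilibrium, the least number of variables is the least size of a positive stochastic matrix that realizes it, unless that size is $N$, in which case one more variable may be needed. We then study the damped wage iteration in $J$-country trade models with input--output linkages, finite trade costs, positive labor shares and an equilibrium. For small steps, $J(\ln J+4)$ variables suffice, whatever the number of sectors. Some economies require $(1-o(1))J\ln J$.

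\bigskip\noindent
\textit{JEL codes:} C62, D50, F11\\
\textit{Keywords:} Monotonicity, stability, converse theorems, stochastic matrices, quantitative trade
\end{abstract}

\begin{flushright}
\textit{Man muss immer umkehren.} (One must always invert.)\\
Attributed to C.\,G.\,J.\ Jacobi
\end{flushright}

\section{Introduction}

What does a trade war cost? Who gains when a foreign industry becomes more productive? Economists usually answer such questions by iterating a system $x=F(x)$ until it settles. Bifulco, Gl\"uck, Krebs and Kukharskyy (2022), henceforth BGKK, justify this practice for systems whose Jacobian has a sign pattern that matches the way the variables scale with the num\'eraire. They single out this monotonicity as the assumption that limits their theorem for mathematical reasons. Yet signs depend on how a model is written down. BGKK obtain them by describing $J$ countries with $2J$ variables in one application, and with $(2S+1)J$ variables in another that has $S$ sectors. They give no such description of their general framework with input--output linkages. So which models become monotone in suitable variables? And how many variables does it take?

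Our main theorem answers the first question for continuously differentiable systems and changes of variables. A system that scales and has an equilibrium can be embedded in one that meets all assumptions of BGKK precisely if its equilibrium ray is globally attractive and linearly stable. The theorem also answers the second question for almost every elasticity matrix $A$ at the equilibrium. Let $m$ be the least size of a positive stochastic matrix that acts as $A$ on an invariant subspace. If $m$ exceeds the original number $N$ of variables, exactly $m$ variables are needed. If $m=N$, the answer is $N$ or $N+1$. Thus monotonicity is required on the whole domain, but its cost can be read off at a single point, up to at most one variable.

The proof combines (i) the correspondence between stochastic matrices and invariant polytopes; (ii) a num\'eraire that the iteration leaves unchanged; (iii) a radial change of variables that shrinks the derivative gradually while keeping it close to multiples of the linearization, even if the latter is singular; and (iv) an embedding into a rapidly widening funnel, which absorbs the behavior of $F$ far from equilibrium. Step (iii) is what lets the local and the global construction share the same variables.

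We apply the theorem to the damped wage iteration in the general framework of BGKK, assuming finite trade costs, positive labor shares and the existence of an equilibrium. For small steps it has a monotone reformulation with at most $J(\ln J+4)$ variables, independently of the number of sectors. The leading term $J\ln J$ is optimal, including its constant.

\paragraph*{Related literature.}
After taking powers of the variables, the systems of BGKK are order-preserving and homogeneous, so they belong to nonlinear Perron--Frobenius theory (Lemmens and Nussbaum, 2012). Allen, Arkolakis and Li (2024) and Cao and Wang (2026) give other sufficient conditions for uniqueness in economic models. All these conditions are tested in given variables.

Converses of Banach's fixed point theorem go back to Bessaga (1959), Jano\v{s} (1967) and Meyers (1967), who construct abstract metrics. For flows, Gr\"une, Sontag and Wirth (1999) and Kvalheim and Sontag (2025) turn asymptotic stability into exponential stability by changing coordinates. The closest converse result for monotonicity that we know is due to Mauroy, Forni and Sepulchre (2015). They show that a $C^2$ flow preserves a field of cones on the basin of a hyperbolic sink if its Jacobian is diagonalizable with a real leading eigenvalue. Their proof uses a global linearization, which our possibly non-invertible maps need not have, and their cones need not be orthants. A construction of Gouz\'e embeds systems into monotone ones of twice the dimension, but it need not preserve stability (see Sontag, 2006).

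For linear systems, counting variables is a form of the positive realization problem (Benvenuti and Farina, 2004), and its link with polytopes goes back to Dmitriev and Dynkin (1946) and Karpelevi\v{c} (1951). We show that the linear count governs the global nonlinear problem, and we determine its worst case asymptotically for trade models.

Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:trade} treats trade models. All proofs are in the appendix.

\section{Mathematical main result}\label{sec:main}

Let $N\ge2$ and let $F:\R^N_{++}\to\R^N_{++}$ be $C^1$. As in BGKK, $F$ \emph{scales with exponent} $u\in\R^N$ if $F(c^ux)=c^uF(x)$ for all $x$ and all $c>0$, where $c^ux=(c^{u_j}x_j)_j$. In this case the \emph{elasticity matrix} $A=(\partial\ln F_j/\partial\ln x_k)_{j,k}$ satisfies $Au=u$. A matrix is \emph{stochastic} if it is non-negative with row sums $1$, and \emph{positive} if all its entries are strictly positive.

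\begin{definition}\label{def:main}\leavevmode
\begin{enumerate}
\item[(a)] $F$ is a \emph{monotone system} if it satisfies all four assumptions of BGKK. That is, it scales with some $u\ne0$; the matrix $|DF(x)|$ is irreducible for each $x$; it has a non-zero diagonal entry for each $x$; and there are signs $\epsilon_j=\pm1$ with $\epsilon_ju_j\ge0$ and $\epsilon_j\epsilon_k\,\partial F_j/\partial x_k\ge0$ everywhere.

\item[(b)] Let $F$ scale with $u$. A \emph{monotone reformulation of $F$ with $M$ variables} consists of a monotone system $\tilde F$ on $\R^M_{++}$, with exponent $\tilde u$, and a $C^1$ embedding\footnote{That is, a $C^1$ map with injective derivative that is a homeomorphism onto its image.} $\Phi:\R^N_{++}\to\R^M_{++}$ such that, for all $x$ and $c$,
\[
\Phi(F(x))=\tilde F(\Phi(x)),\qquad \Phi(c^ux)=c^{\tilde u}\Phi(x).
\]
The least such $M$ is denoted by $\mu(F)$.

\item[(c)] A real matrix $A$ is \emph{stable} if $1$ is an algebraically simple eigenvalue and all other eigenvalues have modulus less than $1$.

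\item[(d)] A \emph{realization of $A$ of size $M$} is a pair $(B,T)$ with $BT=TA$, where $T\in\R^{M\times N}$ is injective and $B$ is an irreducible stochastic matrix with a non-zero diagonal entry. We write $m(A)$ for the least size of a realization, and $m_+(A)$ for the least size of one with positive $B$.
\end{enumerate}
\end{definition}

\begin{remarks}\leavevmode
\begin{enumerate}
\item[(a)] A reformulation may transform the variables and add auxiliary ones. The new system must be monotone on all of $\R^M_{++}$, not only on the image of $\Phi$.
\item[(b)] A reformulation preserves the iteration as well as its fixed points. Otherwise one could replace $F$ by a map that jumps to the equilibrium.
\item[(c)] For stable $A$, the number $m_+(A)$ is finite. It is the least number of facets of a polytope around the origin of $\R^N/\R u$ that $A$ maps into its interior (Lemma~\ref{lem:poly}).
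\end{enumerate}
\end{remarks}

\begin{maintheorem}
Let $F$ be $C^1$ and scale with exponent $u\neq0$. Let $x^*$ be a fixed point of $F$, and let $A$ be the elasticity matrix at $x^*$.
\begin{enumerate}
\item[(i)] \emph{Existence:} $F$ has a monotone reformulation if and only if $A$ is stable and, for every $x$, the iterates $F^n(x)$ converge to $c^ux^*$ for some $c>0$.
\item[(ii)] \emph{Number of variables:} In this case
\[
m(A)\le\mu(F)\le\max\{m_+(A),\,N+1\}.
\]
Moreover, $m(A)=m_+(A)$ for Lebesgue-almost every stable matrix $A$ with $Au=u$.
\end{enumerate}
\end{maintheorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $N\ge3$ the term $N+1$ cannot be omitted (Example~\ref{ex:fold}). For $N=3$ the count becomes explicit. Let $\Theta_M\subset\C$ be the set of all eigenvalues of stochastic $M\times M$ matrices, which was determined by Karpelevi\v{c} (1951).

\begin{corollary}\label{cor:three}
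Let $N=3$ and let the conditions in (i) hold. If $M\ge4$ and $A$ has a non-real eigenvalue in $(\operatorname{int}\Theta_M)\setminus\Theta_{M-1}$, then $\mu(F)=M$.
\end{corollary}

\section{Applications to trade models}\label{sec:trade}

\subsection{A general framework}

\paragraph{Prices and expenditure.}
We use the framework in Section~3.1 of BGKK, which builds on Eaton and Kortum (2002) and Caliendo and Parro (2015). There are $J\ge2$ countries $i,j$, with labor endowments $L_i>0$, and $S$ sectors $r,s$. Given wages $w\in\R^J_{++}$, the unit costs, price indices and trade shares satisfy
\begin{equation}\label{eq:prices}
c_{is}=w_i^{\gamma_{is}}\prod_rP_{ir}^{\gamma_{irs}},\qquad
P_{js}^{-\theta_s}=\sum_iK_{ijs}c_{is}^{-\theta_s},\qquad
\pi_{ijs}=K_{ijs}\Big(\frac{c_{is}}{P_{js}}\Big)^{-\theta_s}.
\end{equation}
Here $\theta_s>0$, the cost shares are non-negative with $\gamma_{is}+\sum_r\gamma_{irs}=1$, and $K_{ijs}$ collects productivities and trade costs. Revenues, expenditures and payments to labor satisfy
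\begin{equation}\label{eq:flows}
R_{is}=\sum_j\pi_{ijs}E_{js},\qquad
E_{is}=\alpha_{is}w_iL_i+\sum_r\gamma_{isr}R_{ir},\qquad
D_i=\sum_s\gamma_{is}R_{is},
\end{equation}
where $\alpha_{is}\ge0$ and $\sum_s\alpha_{is}=1$.

\paragraph{Equilibrium.}
An equilibrium is a wage vector with $D_i(w)=w_iL_i$ for all $i$. We call an economy \emph{admissible} if all trade costs are finite ($K_{ijs}>0$), all labor shares $\gamma_{is}$ are positive, and an equilibrium exists. Then \eqref{eq:prices} and \eqref{eq:flows} determine $D(w)$ uniquely (Lemma~\ref{lem:reduce}). The usual solution method, in the style of Alvarez and Lucas (2007), iterates
\[
F_\eta(w)_i=(1-\eta)\,w_i+\eta\,D_i(w)/L_i
\]
with a step size $\eta\in(0,1]$. This map scales with exponent $\one=(1,\dots,1)$.

\subsection{The number of variables}

\begin{theorem}\label{thm:trade}\leavevmode
\begin{enumerate}
\item[(i)] For every admissible economy there is $\eta_0>0$ such that, for $0<\eta<\eta_0$, the map $F_\eta$ has a monotone reformulation and
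\[
\mu(F_\eta)\le J(\ln J+4).
\]
\item[(ii)] For every integer $p$ with $1\le p<(J-1)/4$ there is an admissible economy with $J$ countries and $2J$ sectors such that, for every $\eta\in(0,1]$, each monotone reformulation of $F_\eta$ has at least
\[
(J-2p-1)\ln(p+1)-p
\]
variables. For $p=\lfloor J/\ln J\rfloor$ this is $(1-o(1))J\ln J$ as $J\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:trade}.
\end{proof}

The logarithm has an economic explanation. When income circulates around a ring of about $J$ countries, wages adjust in waves, and a monotone system needs about $J/k$ variables to reproduce the $k$-th harmonic. The ring itself reproduces all harmonics with the same variables. Input--output linkages, however, can tie different harmonics to countries of very different sizes. The harmonics then move on separate time scales, each needs variables of its own, and the harmonic series appears. These economies may have extreme sizes and trade elasticities, so a calibrated model may need far fewer variables.

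\paragraph{Previous literature.}
BGKK find monotone systems for the cases of one sector and of no intermediates. Their systems are explicit, and they use iterations other than $F_\eta$. Theorem~\ref{thm:trade} covers arbitrary input--output tables, but its reformulation is not given in closed form. One input to its proof is the convergence of $F_\eta$. We verify this by a revealed preference argument in the tradition of Arrow, Block and Hurwicz (1959), and we claim no priority for that step. Related convexity properties of production economies appear in Jain and Varadarajan (2006).

\section{Conclusion}

Once the variables may be chosen freely, the assumptions of BGKK demand nothing beyond their own conclusions and linear stability. Like a converse Lyapunov theorem, this result does not replace a proof of convergence. It shows when a search for monotone variables can succeed, and it bounds the number of variables in terms of a single matrix. For the wage iteration with small steps, the worst case is asymptotically $J\ln J$. We leave open the exact value of $\mu(F)$ on the null set where $m(A)<m_+(A)$, and a criterion for the extra variable when $m_+(A)=N$.

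\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Allen, T., C. Arkolakis and X. Li (2024). On the equilibrium properties of spatial models. \emph{AER: Insights} 6.

Alvarez, F. and R. E. Lucas (2007). General equilibrium analysis of the Eaton--Kortum model of international trade. \emph{J. Monetary Econ.} 54.

Arrow, K. J., H. D. Block and L. Hurwicz (1959). On the stability of the competitive equilibrium, II. \emph{Econometrica} 27.

Benvenuti, L. and L. Farina (2004). A tutorial on the positive realization problem. \emph{IEEE Trans. Automat. Control} 49.

Bessaga, C. (1959). On the converse of the Banach fixed-point principle. \emph{Colloq. Math.} 7.

Bifulco, P., J. Gl\"uck, O. Krebs and B. Kukharskyy (2022). Single and attractive: Uniqueness and stability of economic equilibria under monotonicity assumptions. arXiv:2209.02635.

Caliendo, L. and F. Parro (2015). Estimates of the trade and welfare effects of NAFTA. \emph{Rev. Econ. Stud.} 82.

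Cao, Z. and S. Wang (2026). Hilbert elasticity. arXiv:2612.40982.

Dmitriev, N. and E. Dynkin (1946). On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10.

Eaton, J. and S. Kortum (2002). Technology, geography, and trade. \emph{Econometrica} 70.

Eremenko, A. and A. Fryntov (2016). Remarks on the Obrechkoff inequality. \emph{Proc. Amer. Math. Soc.} 144.

Gr\"une, L., E. D. Sontag and F. R. Wirth (1999). Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes. \emph{Systems Control Lett.} 38.

Horn, A. and R. Steinberg (1959). Eigenvalues of the unitary part of a matrix. \emph{Pacific J. Math.} 9.

Jain, K. and K. Varadarajan (2006). Equilibria for economies with production: Constant-returns technologies and production planning constraints. \emph{Proc. SODA}.

Jano\v{s}, L. (1967). A converse of Banach's contraction theorem. \emph{Proc. Amer. Math. Soc.} 18.

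Karpelevi\v{c}, F. I. (1951). On the characteristic roots of matrices with nonnegative elements. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 15.

Kvalheim, M. D. and E. D. Sontag (2025). Global linearization without hyperbolicity. arXiv:2502.07708.

Lemmens, B. and R. Nussbaum (2012). \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press.

Mauroy, A., F. Forni and R. Sepulchre (2015). An operator-theoretic approach to differential positivity. arXiv:1504.01548.

Meyers, P. R. (1967). A converse to Banach's contraction theorem. \emph{J. Res. Nat. Bur. Standards} 71B.

Schaefer, H. H. (1974). \emph{Banach Lattices and Positive Operators}. Springer.

Sontag, E. D. (2006). Monotone and near-monotone network structure (part I). arXiv:q-bio/0612032.
\par}

\appendix
\section*{Appendix}

Appendix~\ref{app:lin} collects facts about realizations, and Appendix~\ref{app:emb} contains the nonlinear construction. The main theorem is proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:trade} in Appendix~\ref{app:trade}. Auxiliary notation is local to each appendix. We write $\osc z=\max_jz_j-\min_jz_j$.

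\section{Stochastic matrices and invariant polytopes}\label{app:lin}

Let $A$ be stable with $Au=u\ne0$, and let $E$ be the range of $I-A$, so that $\R^N=\R u\oplus E$. In a realization $(B,T)$ the matrix $B$ is primitive, hence stable, and it has a positive stationary probability vector $\pi$. Since $Tu$ is fixed by $B$, we may and do normalize $Tu=\one$. Also $\pi^\top T(I-A)=\pi^\top(I-B)T=0$, so $\pi^\top T$ vanishes on $E$. Part (a) of the next lemma is classical.

\begin{lemma}\label{lem:poly}\leavevmode
\begin{enumerate}
\item[(a)] $m_+(A)$ is the least number of facets of a polytope $\Pi\subset E$ with $0\in\operatorname{int}\Pi$ and $A\Pi\subset\operatorname{int}\Pi$. Realizations with positive $B$ exist in every size $M\ge m_+(A)$.
\item[(b)] Let $A|_E$ have $r$ real eigenvalues and $p$ non-real pairs $\lambda_l,\bar\lambda_l$, counted with multiplicity. If each $\lambda_l$ lies in the interior of the convex hull of the $k_l$-th roots of unity, then $m_+(A)\le2r+\sum_lk_l$. In particular, $m_+(A)<\infty$.
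\item[(c)] $m(A)=m_+(A)$ for almost every stable $A$ with $Au=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a realization with positive $B$, put $\Pi=\{y\in E:Ty\le\one\}$. Since $\pi^\top Ty=0$, the set $\Pi$ is bounded and $Ty\ne\one$ on it. Hence all entries of $TAy=BTy$ are less than $1$ for $y\in\Pi$.

Conversely, let $\Pi=\{y:\ell_j(y)\le1,\ j=1,\dots,M\}$ be bounded, with $A\Pi\subset\operatorname{int}\Pi$. Linear programming duality gives $\ell_i\circ A=\sum_jb_{ij}\ell_j$ with $b_{ij}\ge0$ and $\sum_jb_{ij}<1$. It also shows that $-\sum_j\ell_j$ is a non-negative combination of the $\ell_j$. So $\sum_j\pi_j\ell_j=0$ for some positive probability vector $\pi$. Then
\[
B_{ij}=b_{ij}+\Big(1-\sum_kb_{ik}\Big)\pi_j,\qquad T(tu+y)=t\one+(\ell_j(y))_j
\]
is a realization with positive $B$. To increase its size by one, split the last column of $B$ into two equal halves, and repeat the last rows of $B$ and $T$.

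(b) The convex hull of the $k$-th roots of unity is closed under multiplication. Multiplication by an interior point therefore maps it into its interior. Bring $A|_E$ into real Jordan form with sufficiently small entries outside the diagonal blocks of size $1$ and $2$. Then apply (a) to the product of $r$ intervals $[-1,1]$ and the $p$ polygons.

(c) The map $C$ induced by $A$ on $\R^N/\R u$ is a surjective affine function on $\{A:Au=u\}$, and a stable $A$ is similar to $1\oplus C$. So we may regard $m$ and $m_+$ as functions of $C$. If $(B,T)$ realizes $1\oplus C$ and $0<s<1$, then the positive matrix $sB+(1-s)\one\pi^\top$ realizes $1\oplus sC$. Hence
\[
m(sC)\le m_+(sC)\le m(s'C)\qquad(0<s<s')
\]
whenever $s'C$ has spectral radius below $1$. On each ray, $m<m_+$ can thus hold only at the countably many jumps of a monotone function. The exceptional set is Borel, because the sets $\{m\le M\}$ and $\{m_+\le M\}$ are semialgebraic. By Fubini's theorem it is null.
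\end{proof}

\section{An embedding that follows the linearization}\label{app:emb}

In this appendix, $W$ is a Euclidean space, $C:W\to W$ is linear with operator norm $|C|<1$, and $E\subsetneq W$ is a $C$-invariant subspace with orthogonal projection $P$. The map $g:E\to E$ is $C^1$, with $g(0)=0$, $Dg(0)=C|_E$, and $g^n(y)\to0$ for every $y$. We consider the line segment of operators $\Gamma=\{sC:0\le s\le1\}$.

\begin{proposition}\label{prop:emb}
For every $\varepsilon_0>0$ there are a $C^1$ embedding $\varphi:E\to W$ and a $C^1$ map $\tilde g:W\to W$ such that $\tilde g\circ\varphi=\varphi\circ g$ and $\dist(D\tilde g(w),\Gamma)\le\varepsilon_0$ for all $w\in W$.
\end{proposition}

We first move along $\Gamma$ from $C$ almost to $0$.

\begin{lemma}\label{lem:radial}
Let $0<\varepsilon<1/6$. There is a $C^1$ map $f:W\to W$ with $f(E)\subset E$ such that $f|_E$ is conjugate to $g$ by a $C^1$ diffeomorphism of $E$ fixing $0$, and
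\[
|f(w)|\le6\varepsilon,\quad\dist(Df(w),\Gamma)\le2\varepsilon\quad(|w|\le5),\qquad
|Df(w)|\le3\varepsilon\quad(1\le|w|\le5).
\]
\end{lemma}

\begin{proof}
For large $R$ there is a smooth non-increasing function $s$ on $[0,\infty)$ with $s=1$ on $[0,1]$, $s=\varepsilon$ on $[R,\infty)$, and $r|s'(r)|\le\varepsilon s(r)$. Note that $rs(r)$ is increasing. Put $h(w)=s(|w|)Cw$. Then $|Dh(w)-s(|w|)C|\le\varepsilon$. We claim that $h$ is conjugate to $C$. Define
\[
\sigma(w)=\prod_{n\ge0}s(|h^n(w)|),\qquad\vartheta(w)=\sigma(w)\,w .
\]
Since $|h^n(w)|\le|C|^n|w|$, only finitely many factors differ from $1$ on any bounded set. So $\sigma$ is smooth and positive. From $\sigma(w)=s(|w|)\sigma(h(w))$ we get $\vartheta\circ h=C\circ\vartheta$.

To see that $\vartheta$ is a diffeomorphism, fix $w\ne0$ and put $q_n(t)=t\,s(t|C^nw|)$. Each $q_n$ is a bijection of $[0,\infty)$ with $q_n'\ge(1-\varepsilon)\varepsilon$. By induction, $h^n(tw)=t_nC^nw$, where $t_0=t$ and $t_{n+1}=q_n(t_n)$. On bounded sets of $t$ we have $t\sigma(tw)=t_n$ for all large $n$. Hence $t\mapsto t\sigma(tw)$ has a positive derivative. It also attains every value $\tau>0$: choose $n$ with $\tau|C^nw|\le1$ and solve $t_n=\tau$, after which the sequence is constant. Thus $\vartheta$ maps each ray bijectively onto itself. Its Jacobian determinant $\sigma(w)^{\dim W-1}\big(\sigma(w)+D\sigma(w)w\big)$ is positive, which proves the claim. Clearly $\vartheta(E)=E$.

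Now let $g_\lambda(w)=\lambda^{-1}g(\lambda Pw)+C(w-Pw)$. As $\lambda\downarrow0$, we have $g_\lambda\to C$ in $C^1$ on compact sets. Hence
\[
f(w)=R^{-1}(\vartheta^{-1}\circ g_\lambda\circ\vartheta)(Rw)
\]
converges in the same sense to $R^{-1}h(Rw)=s(R|w|)Cw$. This limit satisfies the three estimates with $5\varepsilon$, $\varepsilon$ and $2\varepsilon$, so any sufficiently small $\lambda$ will do.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emb}]
We may replace $g$ by $f|_E$ from Lemma~\ref{lem:radial}. For a $C^1$ map $k$ we abbreviate $[k]=|k|+|Dk|$.

\emph{Step 1: A Lyapunov function.} Take a $C^1$ function $v$ with $0\le v'\le1$, $v=0$ on $[0,2]$, and $v(r)=r-3$ for $r\ge4$. Put
\[
V(y)=\sum_{n\ge0}v(|f^n(y)|)\qquad(y\in E).
\]
All orbits tend to $0$, and $f$ maps the ball of radius $5$ into the unit ball. So the sum is locally finite and $V$ is $C^1$. Its sublevel sets are compact, since $V(y)\ge v(|y|)$. Moreover, $V(y)=v(|y|)$ for $|y|\le5$, and $V(f(y))\le V(y)-2$ for $|y|\ge5$.

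\emph{Step 2: The embedding.} Let $\omega(t)$ be the maximum of $(2+|y|)(1+|DV(y)|)(1+|Df(y)|)$ on $\{V\le t\}$. Define
\[
\alpha_0=1,\qquad\alpha_j=\frac{\varepsilon\,\alpha_{j-1}^2}{6\,\omega(j+1)^2}\quad(j\ge1).
\]
Let $\alpha:[0,\infty)\to(0,1]$ interpolate these values by cubics with zero slope at the integers. Then $\alpha$ is decreasing, and $|\alpha'|\le2\alpha_j$ on $[j,j+1]$. Therefore
\begin{equation}\label{eq:alpha}
2\,\omega(t)^2\,[\alpha](t)\le\varepsilon\,\alpha(t-2)^2\qquad(t\ge2).
\end{equation}
Fix a unit vector $e\perp E$, and set
\[
a=\alpha\circ V,\qquad\varphi(y)=\frac{y+e}{a(y)}-e .
\]
Then $\varphi(y)=y$ for $|y|\le2$, and $|\varphi(y)|\ge|y|$ everywhere. Put $r(w)=1+\langle w,e\rangle$, so that $r(\varphi(y))=1/a(y)$. The smooth map $w\mapsto Pw/r(w)$ on $\{r>0\}$ is a left inverse of $\varphi$. Hence $\varphi$ is a $C^1$ embedding.

Differentiation gives $[\varphi]\le2(2+|y|)(1+|DV|)/a^2$. Let $|y|\ge5$ and $t=V(y)$. Then $[\varphi](f(y))\le2\omega(t)/\alpha(t-2)^2$ and $[a](y)\le(1+|DV(y)|)[\alpha](t)$. By the chain rule and \eqref{eq:alpha},
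\begin{equation}\label{eq:far}
(1+|y|)\,[a](y)\,[\varphi\circ f](y)\le\varepsilon\qquad(|y|\ge5).
\end{equation}

\emph{Step 3: The extension.} Choose smooth cutoffs $\chi:W\to[0,1]$ and $\beta:\R\to[0,1]$ as follows. Let $\chi=1$ for $|w|\le1$, $\chi=0$ for $|w|\ge2$, and $|D\chi|\le2$. Let $\beta=0$ on $(-\infty,\frac12]$, $\beta=1$ on $[1,\infty)$, and $|\beta'|\le3$. On $E$ put $k=(1-\chi)\cdot(\varphi\circ f)$. Define
\[
\hat k(w)=\beta\big(r\,a(y)\big)\,k(y),\qquad\text{where } r=r(w)>0,\quad y=Pw/r,
\]
and $\hat k(w)=0$ if $r(w)\le0$. Since $a\le1$, the map $\hat k$ vanishes for $r\le\frac12$, so it is $C^1$ on $W$. Also $\hat k\circ\varphi=k$. Set
\[
\tilde g=\chi f+\hat k .
\]
We have $(\chi f)(\varphi(y))=\chi(y)\varphi(f(y))$. Indeed, for $|y|\le2$ both $y$ and $f(y)$ are fixed by $\varphi$, and otherwise both sides vanish. Hence $\tilde g\circ\varphi=\varphi\circ f$.

It remains to estimate $D\tilde g$. The derivative of $w\mapsto y$ has norm at most $(1+|y|)/r$, and $\beta(ra)/r\le2a$. Therefore
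\[
|D\hat k(w)|\le3\big(a+(1+|y|)|Da|\big)|k|+2a(1+|y|)|Dk|\le3(1+|y|)\,[a](y)\,[k](y).
\]
For $|y|\ge5$ this is at most $3\varepsilon$, by \eqref{eq:far}. For $|y|\le5$ we have $k=(1-\chi)f$, so $[k]\le21\varepsilon$ by Lemma~\ref{lem:radial}, while $[a]\le3$. Thus $|D\hat k|\le1134\,\varepsilon$ everywhere. Finally, $D(\chi f)$ is within $2\varepsilon$ of $\Gamma$ on the unit ball and has norm at most $15\varepsilon$ elsewhere. As $0\in\Gamma$, it suffices to take $\varepsilon\le\varepsilon_0/1149$.
\end{proof}

\section{Proof of the mathematical main result}\label{app:main}

We pass to logarithms, and write $G,\tilde G,\Psi,z^*$ for $F,\tilde F,\Phi,x^*$ in these coordinates.

\begin{proof}[Proof of the main theorem]
\emph{Necessity and the lower bound.} Take a monotone reformulation with $M$ variables. The point $\Phi(x^*)$ is fixed by $\tilde F$. The main theorem of BGKK then says that every orbit of $\tilde F$ converges to some $c^{\tilde u}\Phi(x^*)=\Phi(c^ux^*)$. Since $\Phi$ is a homeomorphism onto its image, $F^n(x)\to c^ux^*$.

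By Corollary~B.4 of BGKK, no entry of $\tilde u$ vanishes. After raising the $j$-th variable to the power $1/\tilde u_j$, we may assume $\tilde u=\one$. Then $B=D\tilde G(\Psi(z^*))$ is stochastic and irreducible, with a non-zero diagonal entry. Differentiating $\tilde G\circ\Psi=\Psi\circ G$ at $z^*$ shows that $(B,D\Psi(z^*))$ is a realization of $A$. Hence $M\ge m(A)$. Since $Au=u$ and $A$ is similar to a restriction of the stable matrix $B$, it is stable.

\emph{Sufficiency and the upper bound.} Write $z=z^*+tu+y$ with $y\in E$, the range of $I-A$. By scaling,
\[
G(z)=z^*+(t+b(y))\,u+g(y)
\]
with $C^1$ maps $b:E\to\R$ and $g:E\to E$ that vanish at $0$. We have $Dg(0)=A|_E$ and $g^n(y)\to0$ for all $y$. In a suitable norm, $g$ is a contraction on a ball around $0$, and each compact set enters this ball after finitely many steps. So $g^n$ and its derivative tend to $0$ geometrically, uniformly on compact sets. Hence $b_\infty=\sum_{n\ge0}b\circ g^n$ is $C^1$. It satisfies $b_\infty=b+b_\infty\circ g$, which means that $G$ leaves $t+b_\infty(y)$ unchanged.

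Let $M=\max\{m_+(A),N+1\}$. By Lemma~\ref{lem:poly} there is a realization $(B,T)$ of size $M$ with positive $B$. Let $\pi$ be its stationary vector, and put
\[
W=\{w\in\R^M:\pi^\top w=0\},\qquad C=B|_W .
\]
The spectral radius of $C$ is below $1$, so $|C|<1$ for a suitable inner product on $W$. We identify $E$ with $T(E)\subset W$. Then $Dg(0)=C|_E$, and $E\ne W$ because $M>N$.

For a linear map $X:W\to W$, let $B_X=\one\pi^\top+X(I-\one\pi^\top)$. For $0\le s\le1$ the matrix $B_{sC}=sB+(1-s)\one\pi^\top$ is positive. By compactness, $B_X$ is positive for all $X$ within some distance $\varepsilon_0>0$ of $\Gamma$. Take $\varphi$ and $\tilde g$ from Proposition~\ref{prop:emb}, and define
\[
\Psi(z^*+tu+y)=(t+b_\infty(y))\one+\varphi(y),\qquad
\tilde G(t\one+w)=t\one+\tilde g(w)\quad(w\in W).
\]
Then $\Psi$ is a $C^1$ embedding with $\Psi(z+\lambda u)=\Psi(z)+\lambda\one$ and $\tilde G\circ\Psi=\Psi\circ G$. The map $\tilde G$ commutes with translation along $\one$, and its Jacobian $B_{D\tilde g(w)}$ is positive everywhere. So $\tilde F$ is a monotone system. The last assertion of the theorem is Lemma~\ref{lem:poly}(c).
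\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Call the eigenvalue $\lambda$, and identify $A|_E$ with multiplication by $\lambda$ on $\C$. The sets $\Theta_k$ increase with $k$, so $m(A)\ge M$. For some $\kappa\in(|\lambda|,1)$, the number $\lambda/\kappa$ is an eigenvalue of a stochastic $M\times M$ matrix. The convex hull $\Pi$ of the entries of an eigenvector satisfies $(\lambda/\kappa)\Pi\subset\Pi$. The powers of a non-real number lie in no closed half-plane bounded by a line through $0$, so $0\in\operatorname{int}\Pi$. Since $\Pi$ has at most $M$ edges, Lemma~\ref{lem:poly}(a) gives $m_+(A)\le M$.
\end{proof}

\begin{example}\label{ex:fold}
Let $N\ge3$, and let $E$ be a complement of $\R u$. Take a closed ball $U\subset E$ whose boundary passes through $0$, and a smaller concentric ball $U'$. There is a smooth map $g:E\to\partial U$ that vanishes outside $U'$ and maps $U'$ onto $\partial U$. To obtain it, map $U'$ onto a large disk in the tangent space of $\partial U$ at $0$, with support in $U'$, and apply the exponential map of the sphere.

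Put $G(tu+y)=tu+g(y)$. Since $g\circ g=0$ and $Dg(0)=0$, the main theorem applies, and $m(A)=m_+(A)=N$. Suppose there were a reformulation with $N$ variables and $\tilde u=\one$. Then $\Psi$ is an open map, so $d(y)=\osc(\Psi(y)-\Psi(0))$ has no local maximum on $E$. As $\tilde G$ has stochastic Jacobians, $d\circ g\le d$. The maximum of $d$ on $U$ is attained on $\partial U=g(U')$, and hence also on $U'$. This is a contradiction, so $\mu(F)=N+1$.
\end{example}

\section{Proof of the result on trade models}\label{app:trade}

\subsection{The wage iteration}

Put $z=\ln w$, $y_i=w_iL_i$ and $\psi_j(z)=\sum_s\alpha_{js}\ln P_{js}$.

\begin{lemma}\label{lem:reduce}
In an admissible economy, the functions $\psi_j$ are well defined, smooth and concave. The matrix $Q(z)=(\partial\psi_j/\partial z_i)_{j,i}$ is positive and stochastic, and $D=Q^\top y$. At an equilibrium, the elasticity matrix of $F_\eta$ is $I-\eta X$, where
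\begin{equation}\label{eq:X}
X=Y^{-1}(\Lambda+H),\quad Y=\diag(y),\quad\Lambda=(I-Q^\top)Y,\quad H=-\sum_jy_j\nabla^2\psi_j .
\end{equation}
The eigenvalue $0$ of $X$ is algebraically simple, and all others have positive real part.
\end{lemma}

\begin{proof}
In logarithms, \eqref{eq:prices} is a fixed point equation for $\ln P$. Its right-hand side is a maximum-norm contraction, with constant $\max(1-\gamma_{is})$, and it is concave and non-decreasing in $(z,\ln P)$. Iterating from $0$ shows that the unique solution is concave and non-decreasing in $z$. The solution is smooth by the implicit function theorem, and it increases by $\lambda$ when all $z_i$ do. Since $\partial\ln P_{js}/\partial z_i\ge\pi_{ijs}\gamma_{is}>0$, the matrix $Q$ is positive and stochastic.

The linear system \eqref{eq:flows} for $R$ is a contraction in the $\ell^1$ norm, so it has a unique solution. Multiply $\mathrm d\ln P_{js}=\sum_i\pi_{ijs}\,\mathrm d\ln c_{is}$ by $E_{js}$, sum over $j$ and $s$, and use \eqref{eq:flows}. The terms for intermediates cancel and leave $\sum_jy_j\,\mathrm d\psi_j=\sum_iD_i\,\mathrm dz_i$. This is $D=Q^\top y$, and differentiation gives \eqref{eq:X}.

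At an equilibrium $Q^\top y=y$. So $\Lambda$ has zero row and column sums, and its off-diagonal entries are negative. Also, $H$ is positive semidefinite with $H\one=0$. Thus $\operatorname{Re}v^*(\Lambda+H)v>0$ for every non-constant $v\in\C^J$. Together with $X\one=0$ and $y^\top X=0$, this proves the last claim.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $w^*$ be an equilibrium of an admissible economy. For all small $\eta>0$, every orbit of $F_\eta$ converges to a multiple of $w^*$.
\end{lemma}

\begin{proof}
The map $F_\eta$ is homogeneous and preserves $\sum_iy_i$, so we may assume $\sum_iy_i=\sum_iy_i^*=1$. Put $d=z-z^*$ and $\zeta_i=D_i/y_i-1>-1$. Note that $\max_i|d_i|\le\osc d$. Concavity gives $Q(z)d\le Q(z^*)d$. With $\xi=d-Q(z^*)d$, Jensen's inequality yields
\[
1+\sum_iy_i^*\zeta_i=\sum_jy_j\sum_iQ_{ji}(z)e^{-d_i}\ge\sum_jy_je^{-(Q(z)d)_j}\ge\sum_jy_j^*e^{\xi_j}.
\]
We have $\sum_jy_j^*\xi_j=0$ and $\max_j\xi_j\ge\min_{j,i}Q_{ji}(z^*)\cdot\osc d$. Since $e^t-1-t$ is non-negative, and at least $t^2/2$ for $t\ge0$, there is a constant $c>0$ with
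\begin{equation}\label{eq:warp}
\sum_iy_i^*\zeta_i\ge c\,(\osc d)^2 .
\end{equation}

The function $V=-\sum_iy_i^*d_i$ is non-negative by Jensen's inequality. One step of the iteration lowers it by $\Delta=\sum_iy_i^*\ln(1+\eta\zeta_i)$. Let $y_-=\min_iy_i^*$ and $\eta\le\frac12$.

If $\max_i\zeta_i>4/y_-$, then $\Delta\ge y_-\ln(1+4\eta/y_-)+\ln(1-\eta)$, which is at least $\eta$ for small $\eta$. Otherwise \eqref{eq:warp} confines $d$ to a fixed compact set, on which $\sum_iy_i^*\zeta_i^2\le c'(\osc d)^2$ for some $c'$. Since $\ln(1+t)\ge t-t^2$ for $t\ge-\frac12$, we then get $\Delta\ge\eta(c-\eta c')(\osc d)^2$.

So for small $\eta$ we have $\Delta\ge\eta\min\{1,\frac c2(\osc d)^2\}$ everywhere. The decrements are summable along each orbit, and hence $d\to0$.
\end{proof}

\subsection{The upper bound}

Put $n=J-1$. Let $\nu_1,\dots,\nu_p$ be the eigenvalues of $X$ with positive imaginary part, so that $p\le n/2$. Order them so that the \emph{gaps} $\delta_l=\pi/2-\arg\nu_l\in(0,\pi/2)$ are non-decreasing.

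\begin{lemma}\label{lem:gaps}
For $k\le p$ we have $\delta_1+\dots+\delta_k\ge\pi k^2/(2n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Polynomials.} Let $\mathcal P$ be a polynomial with non-negative coefficients and zeros $e^{\ii\phi_1},\dots,e^{\ii\phi_n}$, where $|\phi_j|\le\pi$. Then
\begin{equation}\label{eq:EF}
\sum_j(a-|\phi_j|)_+\le\frac{na^2}{2\pi}\qquad(0\le a\le\pi).
\end{equation}
This is a special case of the inequality of Eremenko and Fryntov (2016). To verify it, use
\[
\int_0^1\ln|1-re^{\ii x}|\,\frac{\mathrm dr}r=-\sum_{l\ge1}\frac{\cos lx}{l^2}=-\frac{\pi^2}6+\frac{\pi|x|}2-\frac{x^2}4\qquad(|x|\le2\pi)
\]
and $|\mathcal P(re^{\pm\ii a})|\le\mathcal P(r)$. These give
\[
0\ge\int_0^1\ln\frac{|\mathcal P(re^{\ii a})\,\mathcal P(re^{-\ii a})|}{\mathcal P(r)^2}\,\frac{\mathrm dr}r=\sum_j\Big(\pi(a-|\phi_j|)_+-\frac{a^2}2\Big).
\]

\emph{Step 2: The matrix $\Lambda$.} Write $\Lambda=\mathcal S+\ii\mathcal K$ with Hermitian $\mathcal S$ and $\mathcal K$. Both annihilate $\one$, and $\mathcal S$ is positive definite on $\C^J/\C\one$. Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $\mathcal K$ relative to $\mathcal S$ on this space. Complex conjugation gives $\kappa_{n+1-j}=-\kappa_j$, so $\kappa_j\ge0$ for $j\le n/2$. Put $\beta_j=\pi/2-\arctan\kappa_j$.

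Let $\mathcal P(s)$ be the determinant of $\Lambda+s\Lambda^\top=(1+s)\mathcal S+\ii(1-s)\mathcal K$ with the last row and column deleted. By the directed matrix-tree theorem, it is a sum of products of factors $-\Lambda_{ij}-s\Lambda_{ji}$ with $i\ne j$. So its coefficients are positive. It is also proportional to $\prod_j\big(1+s+\ii(1-s)\kappa_j\big)$, so its zeros are the numbers $e^{-2\ii\beta_j}$. These include the $2k$ zeros $e^{\pm2\ii\beta_j}$ with $j\le k$. By \eqref{eq:EF}, $2\sum_{j\le k}(a-2\beta_j)\le na^2/(2\pi)$. The choice $a=2\pi k/n$ gives
\[
\beta_1+\dots+\beta_k\ge\pi k^2/(2n).
\]

\emph{Step 3: The matrix $X$.} We use a majorization argument of the kind found in Horn and Steinberg (1959). Take a $k$-dimensional $X$-invariant subspace of $\C^J$ with eigenvalues $\nu_1,\dots,\nu_k$. It does not contain $\one$. Let the columns of $U$ be a basis of it with $U^*YU=I$. Then
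\[
U^*(\Lambda+H)U=\mathcal S'+\ii\mathcal K',\qquad\mathcal S'=U^*(\mathcal S+H)U,\quad\mathcal K'=U^*\mathcal KU,
\]
has eigenvalues $\nu_1,\dots,\nu_k$, and $\mathcal S'$ is positive definite. Let $\kappa_1'\ge\dots\ge\kappa_k'$ be the eigenvalues of $\mathcal K'$ relative to $\mathcal S'$. For $0\le t\le1$ the spectrum of $\mathcal S'+\ii t\mathcal K'$ lies in the open right half-plane, and its determinant is $\det\mathcal S'\prod_j(1+\ii t\kappa_j')$. By continuity in $t$,
\[
\sum_{j\le k}\arg\nu_j=\sum_{j\le k}\arctan\kappa_j' .
\]
If $\kappa_j'>0$, then $v^*\mathcal Kv\ge\kappa_j'\,v^*(\mathcal S+H)v\ge\kappa_j'\,v^*\mathcal Sv$ on a $j$-dimensional subspace not containing $\one$. So $\kappa_j'\le\kappa_j$ by the min-max principle. If $\kappa_j'\le0$, the same holds because $\kappa_j\ge0$. Hence $\sum_{j\le k}\delta_j\ge\sum_{j\le k}\beta_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(i)]
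By Lemmas~\ref{lem:reduce} and~\ref{lem:conv}, the main theorem applies to $F_\eta$ for small $\eta$, with $A=I-\eta X$.

Put $c_l=\pi(l-\frac12)/n$. Lemma~\ref{lem:gaps} says that the partial sums of $\delta_l-c_l$ are non-negative. By convexity, $1/c_l-1/\delta_l\ge(\delta_l-c_l)/\delta_l^2$. Since $\delta_l^{-2}$ is non-increasing, summation by parts gives
\[
\sum_{l\le p}\frac\pi{\delta_l}\le\sum_{l\le p}\frac n{l-\frac12}\le n(2+\ln J).
\]
Let $k_l=\lfloor\pi/\delta_l\rfloor+1\ge3$. At its vertex $1$, the regular $k_l$-gon has half-angle $\pi/2-\pi/k_l>\arg\nu_l$. So it contains $1-\eta\nu_l$ in its interior for small $\eta$. Lemma~\ref{lem:poly}(b) now gives
\[
m_+(A)\le2(n-2p)+p+n(2+\ln J)\le J(\ln J+4).
\]
The right-hand side also exceeds $J+1$, which completes the proof.
\end{proof}

\subsection{The lower bound}

We use two classical facts. The first is the theorem of Dmitriev and Dynkin (1946). If a real $d\times d$ matrix has non-positive off-diagonal entries and its spectrum lies in the closed right half-plane, then its non-real eigenvalues satisfy $|\arg\nu|\le\pi/2-\pi/d$. The second is that the range of a non-negative projection matrix is a vector lattice in the induced order. It therefore has a basis whose non-negative combinations are exactly its non-negative vectors (Schaefer, 1974, III.11.5 and II.3.9).

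Call a matrix a \emph{Laplacian} if its row sums vanish and its off-diagonal entries are non-positive. The next lemma shows that separate time scales cannot share variables.

\begin{lemma}\label{lem:scales}
Let $\delta_1,\dots,\delta_p\in(0,\pi/2)$. Let $(\mathcal L_t)$ be a sequence of $M\times M$ Laplacians with non-zero eigenvalues $\nu_{1,t},\dots,\nu_{p,t}$ such that $\arg\nu_{k,t}\to\pi/2-\delta_k$ and $\nu_{k+1,t}/\nu_{k,t}\to0$. Then $M\ge\sum_k(\pi/\delta_k-1)$.
\end{lemma}

\begin{proof}
List all eigenvalues of $\mathcal L_t$ as $\lambda_{1,t},\dots,\lambda_{M,t}$. They have non-negative real parts. Pass to a subsequence along which every ratio $\lambda_{j,t}/|\nu_{k,t}|$ converges in $\C\cup\{\infty\}$. Let $d_k$ be the number of indices $j$ with a finite non-zero limit. Each $j$ is counted for at most one $k$, so $\sum_kd_k\le M$. It suffices to show $d_k+1\ge\pi/\delta_k$.

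Fix $k$, rescale so that $|\nu_{k,t}|=1$, and let $\lambda_j=\lim_t\lambda_{j,t}$. The matrices $(I+s\mathcal L_t)^{-1}$ are stochastic for $s>0$. Along a subsequence, $(I+\mathcal L_t)^{-1}$ converges to a matrix $R$ with eigenvalues $1/(1+\lambda_j)$. These lie in the closed right half-plane, so for $0<s<1$,
\[
(I+s\mathcal L_t)^{-1}\to R_s:=R\big((1-s)R+sI\big)^{-1}.
\]
In particular, $R_s$ is stochastic. If $R^2v=0$, then $R_sv=Rv/s$, and boundedness forces $Rv=0$. Hence $\R^M=\ker R\oplus Z$, where $Z$ is the range of $R$. On $\ker R$ we have $R_s=0$. On $Z$ we have $R_s=(I+s\mathcal L)^{-1}$, where $\mathcal L=(R|_Z)^{-1}-I$ has the finite $\lambda_j$ as its eigenvalues.

As $s\to0$, the matrices $R_s$ converge to a non-negative projection onto $Z$. In the lattice basis of $Z$, the matrices $(I+s\mathcal L)^{-1}=I-s\mathcal L+O(s^2)$ are non-negative. So $\mathcal L$ has non-positive off-diagonal entries. In its Frobenius normal form, take an irreducible diagonal block with eigenvalue $e^{\ii(\pi/2-\delta_k)}$. By the Perron--Frobenius theorem, $0$ is at most a simple eigenvalue of this block, so its size is at most $d_k+1$. By the theorem of Dmitriev and Dynkin, its size is at least $\pi/\delta_k$.
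\end{proof}

Next we show that input--output linkages leave the ingredients of \eqref{eq:X} essentially unrestricted.

\begin{lemma}\label{lem:realize}
Let $Y=\diag(y)$ with $y\in\R^J_{++}$, let $\Lambda$ be a Laplacian with zero column sums, and let $H$ be real and positive semidefinite with $H\one=0$. Then some positive multiple of $Y^{-1}(\Lambda+H)$ is a limit of matrices $X$ of admissible economies with $2J$ sectors.
\end{lemma}

\begin{proof}
Multiply $\Lambda$ and $H$ by a small constant, so that $Q=I-Y^{-1}\Lambda^\top$ has a positive diagonal. Then $Q$ is stochastic with $Q^\top y=y$. After adding an arbitrarily small multiple of $JI-\one\one^\top$ to $\Lambda$, we may assume that $Q$ is positive. Write $H=\sum_{l=1}^Jh_lh_l^\top$ with $h_l\perp\one$. Choose $\kappa,\varepsilon>0$ such that all numbers $1/J\pm\kappa h_{l,i}$ and $Q_{ji}-\varepsilon$ are positive.

Each sector $s\le J$ uses only labor and has $\theta_s=1$. Put $K_{ijs}=1$ for $i=s$ and $K_{ijs}=0$ otherwise, so that $P_{js}=w_s$.

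Sector $s=J+l$ has elasticity $\theta$, with $K_{ijs}=\frac12$ for $i\in\{1,2\}$ and $K_{ijs}=0$ otherwise. In this sector, countries $1$ and $2$ spend the cost shares $1/J+\kappa h_{l,i}$ and $1/J-\kappa h_{l,i}$, respectively, on the labor of country $i$. They hire their own labor directly and buy foreign labor through sector $i$. The other countries use only labor.

Finally, let $\alpha_{ji}=Q_{ji}-\varepsilon$, $\alpha_{j,J+l}=\varepsilon$ and $L=y$. Then
\[
\psi_j(z)=(Qz)_j-\frac\varepsilon\theta\sum_l\ln\cosh(\theta\kappa\,h_l^\top z).
\]
So $w=\one$ is an equilibrium. If we choose $\theta$ with $\varepsilon\theta\kappa^2\sum_jy_j=1$, then \eqref{eq:X} returns the given $Y$, $\Lambda$ and $H$.

To make the economy admissible, replace the vanishing $K_{ijs}$ by a small positive number. Then replace $L$ by the stationary vector of the new matrix $Q(0)$ with the same sum, so that $w=\one$ remains an equilibrium. By the implicit function theorem, $X$ changes continuously.
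\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(ii)]
Let $q=J-2p-1>2p$, and write vectors in $\R^J$ as $(z_0,x,\xi)\in\R\times\R^q\times\R^{2p}$. Let $\Lambda$ act as $I-\Sigma$ on $x$, where $\Sigma$ is the cyclic shift, and as $0$ on the other coordinates. Let the rows of $U\in\R^{2p\times q}$ be the normalized cosine and sine vectors of frequencies $1,\dots,p$, in pairs. They are orthonormal, and $U\one=0$. For $\sigma>0$, let $H$ be the matrix of the quadratic form $\sigma|\xi-z_0\one-Ux|^2$. Put
\[
Y=\diag(y_0;\ 1,\dots,1;\ t,t,t^2,t^2,\dots,t^p,t^p).
\]
These matrices satisfy the assumptions of Lemma~\ref{lem:realize}.

As $y_0\to\infty$, the first row of $Y^{-1}(\Lambda+H)$ tends to zero. Its eigenvalues therefore tend to $0$ and to those of the submatrix for $(x,\xi)$. For $1\le k\le p$, let $v_k$ be an eigenvector of $I-\Sigma$ for $\lambda_k=1-e^{-2\pi\ii k/q}$. Then $U^\top Uv_k=v_k$, and $Uv_k$ is supported on the $k$-th pair of coordinates. So the submatrix acts on the span of $(v_k,0)$ and $(0,Uv_k)$ as
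\[
\begin{pmatrix}\lambda_k+\sigma&-\sigma\\-\sigma t^{-k}&\sigma t^{-k}\end{pmatrix}.
\]
As $t\to\infty$, one eigenvalue of this matrix tends to $\lambda_k+\sigma$. Its determinant is $\sigma\lambda_kt^{-k}$, so the other eigenvalue is asymptotic to $t^{-k}(1/\lambda_k+1/\sigma)^{-1}$. Since $1/\lambda_k=\frac12-\frac\ii2\cot(\pi k/q)$, the argument of this eigenvalue tends to $\pi/2-\delta_k$, where
\[
\tan\delta_k=(1+2/\sigma)\tan(\pi k/q).
\]
As $\sigma\to\infty$, the sum $\sum_k\pi/\delta_k$ tends to $q\sum_{k\le p}1/k>q\ln(p+1)$. Fix $\sigma$ with $\sum_k\pi/\delta_k\ge q\ln(p+1)$.

For each $t\in\mathbb N$, take $y_0$ large and a close enough approximation in Lemma~\ref{lem:realize}. This gives admissible economies whose matrices $X_t$ have eigenvalues $\nu_{k,t}$ with $\arg\nu_{k,t}\to\pi/2-\delta_k$ and $\nu_{k+1,t}/\nu_{k,t}\to0$.

Suppose that each of these economies had, for some $\eta_t$, a monotone reformulation with fewer than $q\ln(p+1)-p$ variables. Along a subsequence, the number $M$ of variables is constant. The first part of the proof of the main theorem yields realizations $(B_t,T_t)$ of $I-\eta_tX_t$ of size $M$. Every eigenvalue of $X_t$ is then an eigenvalue of the Laplacian $(I-B_t)/\eta_t$. Lemma~\ref{lem:scales} gives $M\ge q\ln(p+1)-p$, a contradiction.
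\end{proof}

\end{document}
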